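# A SHORT PROOF OF THE EQUIVALENT KERNEL BOUNDS FOR SMOOTHING SPLINES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Eggermont and LaRiccia proved that, for a measurable design density bounded above and away from zero, the equivalent kernel of the smoothing spline of order $m$ and its first $m$ scaled derivatives behave like convolution kernels. They satisfy $L^1$, $L^\infty$ and total variation bounds, and decay exponentially, uniformly in the smoothing parameter $0<h<1$ and up to the boundary. We give a short, self-contained proof, which inserts two test functions into the reproducing identity. An exponentially weighted copy of the kernel controls the derivatives of order less than $m$, and a truncated power controls the others.

*AMS Mathematics Subject Classification.* 34B27, 46E22, 62G08.
*Key words and phrases.* Smoothing splines, equivalent kernels, Green's functions, exponential decay.

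**1. Introduction.** Let $m$ be a positive integer and let $0<h<1$. Our subject is the Green's function $\mathfrak R_{wmh}$ of

$$
(1.1)\qquad
\begin{aligned}
&(-h^2)^m u^{(2m)}+w\,u=v\quad\text{on }(0,1),\\
&u^{(k)}(0)=u^{(k)}(1)=0,\qquad m\le k\le 2m-1,
\end{aligned}
$$

where the measurable function $w$ satisfies, for two constants $w_1$ and $w_2$,

$$
(1.2)\qquad 0<w_1\le w(t)\le w_2\quad\text{for almost every }t\in(0,1).
$$

The problem comes from nonparametric regression. Given data $(X_i,Y_i)$, with the $X_i$ drawn from the density $w$, the smoothing spline minimizes

$$
\frac1n\sum_{i=1}^n|f(X_i)-Y_i|^2+h^{2m}\int_0^1|f^{(m)}|^2
$$

over the Sobolev space $W^{m,2}(0,1)$. The Green's function serves as its *equivalent kernel*: one approximates the spline by $n^{-1}\sum_iY_i\,\mathfrak R_{wmh}(X_i,\cdot)$. Eggermont and LaRiccia [6] showed that under (1.2) this kernel and its derivatives up to order $m$ obey the bounds expected of a convolution kernel of bandwidth $h$. Their uniform error bounds for smoothing splines [7] rest on that theorem. The purpose of this paper is to prove it more simply.

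*Reproducing kernel Hilbert spaces.* Give $W^{m,2}(0,1)$ the inner product

$$
(1.3)\qquad \langle f,g\rangle_{wmh}=\int_0^1\bigl(w\,fg+h^{2m}f^{(m)}g^{(m)}\bigr).
$$

The weak form of (1.1) asks that $\langle u,f\rangle_{wmh}=\int_0^1 vf$ for all $f$ in this space. The Green's function is therefore the reproducing kernel. It is symmetric, and is characterized by

$$
(1.4)\qquad \langle \mathfrak R_{wmh}(t,\cdot),f\rangle_{wmh}=f(t),\qquad f\in W^{m,2}(0,1),\quad t\in[0,1].
$$

We use no other information about it.

*Equivalent kernels.* The kernel interpretation of spline smoothing was developed by Silverman [13], among others. Messer and Goldstein [11] treated the uniform density by Fourier methods. Smooth densities were studied by Nychka [12], Abramovich and Grinshtein [1], and Chiang, Rice and Wu [3].

The only proof of the full theorem known to us is that of [6], which has four stages. First, the kernel for $w=1$ is computed by Fourier transforms, and a $2m\times2m$ linear system is analyzed to meet the boundary conditions. Second, the general problem is recast as a Fredholm equation, whose inverse is bounded on $L^2$. Third, a theorem of Eggermont and Lubich [8] transfers this bound to $L^\infty$, and hence to $L^1$. Fourth, the integral operator is perturbed by an exponential weight to obtain the decay.

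We apply the exponential weight directly to the inner product (1.3), whose coercivity is automatic. This makes the first three stages unnecessary. Apart from calculus, the proof needs the Riesz representation theorem and an elementary Sobolev inequality, which is proved below.

*Exponential weights.* Neither of our two devices is new. Conjugation by an exponential is the method of Combes and Thomas [4] and Agmon [2]. The version closest to ours is that of Davies [5], who used it for heat kernels of higher order operators with measurable coefficients. Testing against truncated powers is classical in spline theory and the calculus of variations. Our contribution is to show that the two together give the entire theorem of [6], including the derivative of order $m$ and the variation bounds. For related localization results, see Hangelbroek, Narcowich and Ward [9], who treat Lagrange functions of kernel interpolation by cutoffs and iteration, and Hou and Li [10], who treat a wavelet kernel with densities satisfying (1.2).

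Section 2 states the main theorem and deduces it from two estimates, which are proved in Sections 3 and 4. Section 5, which is not needed for the main theorem, recovers the result of [6] on the dependence on $h$.

*Notations.* Functions are real valued, $\|\cdot\|_p$ is the $L^p$ norm on the interval at hand, and $|\cdot|_{BV}$ is the total variation there. The letter $C$ stands for constants that depend only on $m$, $w_1$ and $w_2$, and may change from line to line.

**2. The main theorem.** Put $\mathfrak R^{(\ell)}_{wmh}(t,s)=\partial_s^\ell\,\mathfrak R_{wmh}(t,s)$. For $\ell=m$ and $s=t$, either one-sided derivative may be taken. The following notion is from [6].

**Definition 1.** Piecewise continuous functions $A_h$, $0<h<1$, on $[0,1]^2$ form a *kernel-like* family when there are positive constants $C_A,\gamma,\kappa$ for which

$$
\|A_h(\cdot,s)\|_1\le C_A,\qquad \|A_h(\cdot,s)\|_\infty\le C_Ah^{-1},\qquad |A_h(\cdot,s)|_{BV}\le C_Ah^{-1},
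$$

$$
|A_h(t,s)|\le\gamma\,h^{-1}\exp\bigl(-\kappa h^{-1}|t-s|\bigr),
$$

whenever $0<h<1$ and $s,t\in[0,1]$.

**Main theorem** (Eggermont and LaRiccia [6]). *Suppose that (1.2) holds, and let $0\le\ell\le m$. Then the family $h^\ell\,\mathfrak R^{(\ell)}_{wmh}$, $0<h<1$, is kernel-like, and remains so when its two arguments are interchanged. The constants depend only on $m$, $w_1$ and $w_2$.*

Thus the variation may be taken in the differentiated variable or in the other one. The latter form is the one applied in [7].

We begin by scaling $h$ away. Set

$$
L=1/h,\qquad \rho(x)=w(hx),\qquad G(x,y)=h\,\mathfrak R_{wmh}(hx,hy),\qquad G_k=\partial_y^kG.
$$

By (1.4), $G$ is the reproducing kernel of $H=W^{m,2}(0,L)$ with the inner product

$$
\langle f,g\rangle=\int_0^L\bigl(\rho\,fg+f^{(m)}g^{(m)}\bigr),
$$

whose norm we write as $\|\cdot\|_H$. The reflection $x\mapsto L-x$ replaces $\rho$ by $\rho(L-\cdot)$, which has the same bounds. So an estimate proved on one side of the diagonal also holds on the other.

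The Sobolev inequality that we need is the following. What matters is that its constant does not depend on $L\ge1$.

**Lemma 1.** *For $f\in H$ and $0\le j<m$,*

$$
\|f^{(j)}\|_2+\|f^{(j)}\|_\infty\le C\,\|f\|_H .
$$

In particular, for $k<m$ the functional $f\mapsto f^{(k)}(y)$ is bounded on $H$. Its Riesz representer $u$ satisfies $u(x)=\langle u,G(x,\cdot)\rangle=G_k(x,y)$. Hence $G_k(\cdot,y)\in H$, and

$$
(2.1)\qquad \langle G_k(\cdot,y),f\rangle=f^{(k)}(y),\qquad f\in H,\quad 0\le k<m.
$$

Each of the next two theorems comes from one choice of $f$ in (2.1).

**Theorem 1.** *Under (1.2), there is a $\kappa>0$, depending only on $m$ and $w_1$, such that for $0\le j,k<m$ and all $x,y\in[0,L]$,*

$$
(2.2)\qquad |\partial_x^jG_k(x,y)|\le C\,e^{-\kappa|x-y|}.
$$

Define $[\mathcal Jg](x)=\int_x^Lg(z)\,dz$. This operator preserves decay to the right of any point $a$:

$$
(2.3)\qquad |g(z)|\le Ce^{-\kappa(z-a)}\ \text{ a.e. on }(a,L)\quad\Longrightarrow\quad|[\mathcal Jg](z)|\le \kappa^{-1}Ce^{-\kappa(z-a)}\ \text{ on }[a,L].
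$$

**Theorem 2.** *Assume (1.2), and let $u=G_k(\cdot,y)$ with $0\le k<m$. If $y<L$, then*

$$
(2.4)\qquad u^{(m)}=-\mathcal J^m(\rho u)\quad\text{on }[y,L],
$$

*with one-sided derivatives at the end points. For every $y$, the function $u^{(m)}$ is Lipschitz on each side of $y$. The bound (2.2) also holds for $j=m$, and at almost every $x$ for $j=m+1$.*

*Proof of the main theorem.* Let $A=G_\ell$. We claim that $|A(x,y)|\le Ce^{-\kappa|x-y|}$ everywhere, and that the sections $A(x,\cdot)$ and $A(\cdot,y)$ are Lipschitz on each side of the diagonal, with

$$
(2.5)\qquad |\partial_yA(x,y)|\le Ce^{-\kappa|x-y|},\qquad |\partial_xA(x,y)|\le Ce^{-\kappa|x-y|}
$$

almost everywhere on each section.

The functions $A(x,\cdot)$ and $\partial_yA(x,\cdot)$ are the derivatives of orders $\ell$ and $\ell+1$ of $G(x,\cdot)=G(\cdot,x)$. They are covered by Theorems 1 and 2 with $k=0$. If $\ell<m$, the same theorems with $k=\ell$ and $j=1$ cover $\partial_xA$.

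This leaves $\partial_xA$ for $\ell=m$, and by reflection we may take $x<y$. By (2.4),

$$
A(x,y)=-\bigl[\mathcal J^m\bigl(\rho\,G(x,\cdot)\bigr)\bigr](y).
$$

The integral involves $G(x,z)$ only for $z\ge y>x$. There $G$ is continuously differentiable in $x$, and $|\partial_xG(x,z)|\le Ce^{-\kappa(z-x)}$, by the case $k=0$, $j=1$. So we may differentiate under the integral sign, and (2.3) gives the bound on $\partial_xA$. This proves the claim.

It follows that $A$ is Lipschitz on each of the triangles $x<y$ and $x>y$, and so is piecewise continuous. Every section of $A$, in either variable, has supremum at most $C$ and $L^1$ norm at most $2C/\kappa$. Its variation is at most $2C/\kappa+4C$, where the first term comes from integrating (2.5) and the second allows for a jump at the diagonal. Since

$$
h^\ell\,\mathfrak R^{(\ell)}_{wmh}(t,s)=h^{-1}A(t/h,\,s/h),
$$

these are the bounds of Definition 1, for both orders of the arguments. $\square$

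**3. The decay of the Green's function.** Here we prove Lemma 1 and Theorem 1.

*Proof of Lemma 1.* Let $I\subset[0,L]$ be a closed interval of length 1, and let $p$ be the Taylor polynomial of $f$ of degree $m-1$ at its left end point. Repeated integration gives $\sup_I|(f-p)^{(j)}|\le\|f^{(m)}\|_{L^2(I)}$ for $0\le j<m$. All norms on the polynomials of degree less than $m$ are equivalent, so

$$
\sup_I|p^{(j)}|\le C\|p\|_{L^2(I)}\le C\bigl(\|f\|_{L^2(I)}+\|f^{(m)}\|_{L^2(I)}\bigr).
$$

As $\rho\ge w_1$, we obtain

$$
\sup_I|f^{(j)}|^2\le C\int_I\bigl(\rho f^2+|f^{(m)}|^2\bigr).
$$

Since $L\ge1$, we can cover $[0,L]$ by such intervals with almost every point lying in at most two of them. Sum the last inequality over the cover. The sum on the left dominates both $\|f^{(j)}\|_2^2$ and $\|f^{(j)}\|_\infty^2$. $\square$

*Proof of Theorem 1.* Fix $y$ and $k$, and let $u=G_k(\cdot,y)$. For $|\alpha|\le1$, put

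$$
E(x)=e^{\alpha(x-y)},\qquad f=Eu\in H.
$$

With $D=d/dx$, we have $D^j(E^{\pm1}f)=E^{\pm1}(D\pm\alpha)^jf$. Use $Ef$ as the test function in (2.1). Because $u=E^{-1}f$ and $E(y)=1$, the exponentials cancel, and

$$
(3.1)\qquad \int_0^L\Bigl(\rho f^2+(D-\alpha)^mf\cdot(D+\alpha)^mf\Bigr)=\bigl[(D+\alpha)^kf\bigr](y).
$$

By the binomial theorem and Lemma 1,

$$
\|(D\pm\alpha)^mf-f^{(m)}\|_2\le C\,|\alpha|\,\|f\|_H .
$$

By Cauchy–Schwarz, the left side of (3.1) is therefore at least $(1-C_0|\alpha|)\,\|f\|_H^2$, for a constant $C_0\ge1$ that depends only on $m$ and $w_1$. The right side is at most $C\|f\|_H$, again by Lemma 1.

Set $\kappa=1/(2C_0)$. For $\alpha=\pm\kappa$ we get $\|f\|_H\le C$, and so, for $j<m$, Lemma 1 yields

$$
|u^{(j)}(x)|=e^{-\alpha(x-y)}\,\bigl|[(D-\alpha)^jf](x)\bigr|\le C\,e^{-\alpha(x-y)} .
$$

Choosing the sign of $\alpha$ to be that of $x-y$ gives (2.2). $\square$

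**4. The higher derivatives.** The second test function is a truncated power.

*Proof of Theorem 2.* Fix $x\in[y,L]$, and let $f(z)=(z-x)_+^m/m!$. Then $f\in H$, the derivative $f^{(m)}$ is the indicator of $(x,L)$, and $f^{(k)}(y)=0$ because $k<m$. So (2.1) reads

$$
u^{(m-1)}(x)-u^{(m-1)}(L)=\int_x^L\frac{(z-x)^m}{m!}\,\rho(z)\,u(z)\,dz=\bigl[\mathcal J^{m+1}(\rho u)\bigr](x).
$$

Differentiating in $x$ gives (2.4). Hence $u^{(m)}$ is Lipschitz on $[y,L]$, and $u^{(m+1)}=\mathcal J^{m-1}(\rho u)$ almost everywhere there.

By Theorem 1 and (1.2), $|\rho(x)u(x)|\le Ce^{-\kappa(x-y)}$ almost everywhere on $(y,L)$. By (2.3), the same bound, with a larger $C$, holds for $u^{(m)}$ and $u^{(m+1)}$. Reflection takes care of $[0,y]$. $\square$

The proof of the main theorem is now complete.

**5. The dependence on $h$.** The integral equation of [6] is used there once more, to compare different bandwidths. That result also follows directly from the main theorem.

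**Theorem 3** ([6, Theorem 5]). *If (1.2) holds, then for $h,\theta\in(0,1)$, $s\in[0,1]$ and $1\le p\le\infty$,*

$$
\|\mathfrak R_{wmh}(\cdot,s)-\mathfrak R_{wm\theta}(\cdot,s)\|_p\le C\,h^{-1+1/p}\,|1-h/\theta| .
$$

*Proof.* Let $r=h/\theta$. Pair $\mathfrak R_{wmh}(t,\cdot)$ with $\mathfrak R_{wm\theta}(s,\cdot)$ in each of the two inner products, and subtract. By (1.4),

$$
\mathfrak R_{wmh}(t,s)-\mathfrak R_{wm\theta}(t,s)=(r^{-m}-r^m)\int_0^1h^m\mathfrak R^{(m)}_{wmh}(t,\tau)\;\theta^m\mathfrak R^{(m)}_{wm\theta}(s,\tau)\,d\tau .
$$

By the main theorem, the first factor of the integrand has $L^p$ norm in $t$ at most $Ch^{-1+1/p}$, and the second has $L^1$ norm in $\tau$ at most $C$. Minkowski's inequality then settles the case $1/2\le r\le2$, in which $|r^{-m}-r^m|\le C|1-r|$.

For all other $r$, estimate the two kernels separately. The resulting bound is $Ch^{-1+1/p}(1+r^{1-1/p})$, and $1+r^{1-1/p}\le2+r\le5\,|1-r|$. $\square$
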